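\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\centerline{\bf A short proof of the $3/8$ bound for a sum with random signs}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} For a unit vector $x\in\mathbb{R}^n$ and a uniformly random $\varepsilon\in\{-1,1\}^n$ we give a short proof that
$$
\Pr(|\varepsilon^T x|\leq 1)\geq \frac 38>0.36 .
$$
It uses one reflection of the partial sums and the identity $\mathbb{E}(\varepsilon^Tx)^2=1$. The same argument gives the sharp inequality $\Pr(|\varepsilon^T x|<1)\geq \frac 38$ of R.~Holzman and D.J.~Kleitman, for unit vectors with at least two nonzero coordinates.
\par}

\bigskip
{\bf Introduction.}
Fix $x=(x_1,\dots,x_n)\in\mathbb{R}^n$ with $\|x\|_2=1$, and let $\varepsilon$ be uniformly distributed on $\{-1,1\}^n$. Tomaszewski's problem asks how small $\Pr(|\varepsilon^Tx|\leq 1)$ can be.

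R.~Holzman and D.J.~Kleitman \cite{HK} obtained the lower bound $\frac38$, and showed that it also holds for $\Pr(|\varepsilon^Tx|<1)$ if $x$ has at least two nonzero coordinates. A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR} independently obtained $\frac13$ by a stopping time argument, which they credit mainly to P.~van der Wal. I.~Shnurnikov \cite{Sh} refined that argument to get $0.36$. Later bounds include $\frac{13}{32}$ in \cite{BH} and $0.46$ in \cite{DHT}. The optimal value $\frac12$ was established in a long paper by N.~Keller and O.~Klein \cite{KK}.

The simplest earlier proof known to us that reaches $0.36$ is due to R.B.~Boppana and R.~Holzman \cite[Section 2]{BH}, and gives $\frac{37}{98}$. It places the four largest coordinates in special positions, stops at a level that depends on the next coordinate, and treats three ranges of the stopping time separately. The main range needs a fourth moment inequality and an estimate of the variance left after stopping.

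In this note we stop at the fixed level $\frac12$ and take the expectation of a single pointwise inequality. No conditioning, tail estimate or moment above the second is needed. The bounds we obtain are those of \cite{HK}; the contribution is the proof.

The closest earlier argument is that of V.~Dvo\v{r}\'ak, P.~van Hintum and M.~Tiba \cite[Proposition 3.1]{DHT}. For a restricted class of vectors $x$, they reflect the partial sums after the level $\frac34$ is passed. They observe that if the original and the reflected sum both lie outside $[-1,1]$, then these sums have opposite signs and one of them is large, and they finish with a Gaussian tail bound. The reflection and this observation are taken from their paper, which also combines reflections with second moments in computer-checked linear programs. We add two things: the level $\frac12$ works for every $x$ once a largest coordinate is put first, and inequality (\ref{key}) below then completes the proof.

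\begin{theor}
Let $x\in\mathbb{R}^n$ satisfy $\|x\|_2=1$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs, each equal to $1$ or $-1$ with probability $\frac12$. Then
$$
\Pr(|\varepsilon^Tx|\leq 1)\geq\frac38>0.36 .
$$
If $x$ has at least two nonzero coordinates, then also $\Pr(|\varepsilon^Tx|<1)\geq\frac38$.
\end{theor}

\noindent
{\it Proof.}
If $x$ has only one nonzero coordinate, then $|\varepsilon^Tx|=1$ always. So it is enough to prove the second assertion, and we may assume that $|x_i|\leq|x_1|<1$ for all $i$.

Put $s_k=\varepsilon_1x_1+\dots+\varepsilon_kx_k$ and $S=s_n$. Let $\tau$ be the first $k$ with $|s_k|\geq\frac12$, and let $\tau=n$ if there is no such $k$. Then $|s_\tau|<1$. Indeed, either $|x_1|\geq\frac12$ and $s_\tau=\pm x_1$, or all $|x_i|<\frac12$ and $|s_\tau|\leq|s_{\tau-1}|+|x_\tau|<1$.

Reversing the signs $\varepsilon_{\tau+1},\dots,\varepsilon_n$ does not change $\tau$, so it is an involution of $\{-1,1\}^n$. Hence the reflected sum $S'=2s_\tau-S$ has the same distribution as $S$. Let $N\in\{0,1,2\}$ count how many of $|S|$, $|S'|$ are at least $1$. We claim that
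\begin{equation}
\label{key}
S^2+(S')^2\geq 4N-3 .
\end{equation}
For $N\leq1$ this is clear. If $N=2$, then $S\neq s_\tau$, so $\tau<n$ and $\frac12\leq|s_\tau|<1$. That is,
$$
1\leq|S+S'|<2 .
$$
By the upper bound, $S$ and $S'$ have opposite signs. By the lower bound, $|S|$ and $|S'|$ then differ by at least $1$. Thus $S^2+(S')^2\geq1^2+2^2=5$, which proves (\ref{key}).

Since $\mathbb{E}S^2=1$ and $\mathbb{E}N=2\Pr(|S|\geq1)$, taking expectations in (\ref{key}) gives $2\geq8\Pr(|S|\geq1)-3$. Therefore $\Pr(|S|\geq1)\leq\frac58$. \hfill$\square$

\bigskip
\begin{remark}
For $x=(\frac12,\frac12,\frac12,\frac12)$ the unordered pair $\{|S|,|S'|\}$ is always $\{0,1\}$ or $\{1,2\}$. So {\rm(\ref{key})} is an equality for every $\varepsilon$, and $\Pr(|\varepsilon^Tx|<1)=\frac38$. This is the known example showing that the second assertion of the theorem is sharp.
\end{remark}

\end{document}
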